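# Connectivity and Diameter of Globally Optimal Sensor Swarms for Local Gaussian Process Prediction

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study identical mobile agents that predict a Gaussian process from noisy measurements received within a limited communication range. Xu, Choi, and Oh observed in simulations that agents reducing their average prediction error variance form a connected swarm, although nothing requires them to. We determine how far such a swarm can spread at a global optimum, assuming that agents may share positions and start without private data. Whenever some admissible measurement is informative, every optimal network is connected, for any covariance function, region, and target set. For a single sampling time, $N$ agents, and signal-to-noise ratio $\gamma$, its hop diameter is $O((1+\gamma)\log^2N)$. This order is attained for $1\le\gamma\le N^{1/100}$ by instances with a finite set of admissible positions. The factor $\log^2N$ is needed even for the squared exponential covariance function. The upper bound extends to the contact graph of jointly optimized trajectories with truncated observations.**

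***Index Terms*—Connectivity, Gaussian processes, mobile sensor networks, swarming.**

## I. Introduction

A team of robots that monitors an environmental field faces two opposing demands. The robots must separate to collect different measurements, and they must stay close to share them. In this paper, we ask what shape the network takes when prediction quality alone settles this conflict.

Most designs treat the two demands separately. In [1], sensors are placed in a Gaussian process according to an information criterion, and in [2] a communication cost is added. In [3], and recently in [4], connectivity is imposed as a constraint on the motion. Cohesion has also been obtained from information seeking. In [5], it arises among agents that follow a common target under a flocking controller, and in [6] it is observed in a simulated search task.

Our starting point is the distributed strategy of Xu, Choi, and Oh [7]. Each agent predicts the field at given target points from the recent measurements of its neighbors. The agents descend the gradient of their average prediction error variance. This cost has no connectivity term, yet the nine agents simulated in [7] stay connected while spreading over the targets. To our knowledge, it has not been determined whether the minimizers of this cost are connected, or whether they keep spreading as agents are added.

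The closest results that we know concern pair potentials. In [8], minimizers for a class of attractive-repulsive potentials are shown to have a diameter that is bounded uniformly in the number of particles. That theory does not apply here. The cost in [7] is not a sum over pairs, is not translation invariant, and gives no attraction beyond the communication range.

We obtain three results for global minimizers, for identical agents that may share positions and hold no private initial data. First, unless all measurements are useless, every minimizer is connected and has hop diameter $O((1+\gamma\eta)\log^2N)$. Here $\eta$ is the truncation size and the constant is absolute. Second, for a single sampling time and $1\le\gamma\le N^{1/100}$, the worst-case diameter is $\Theta(\gamma\log^2N)$. Third, this cohesion limits coverage. Suppose that $N$ agents sample a squared exponential field once to predict $N$ well-separated targets, with all other parameters fixed. Then the pooled data of an optimal swarm explain only a fraction $O(\log^4N/N)$ of the target variance.

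The proofs use several classical ideas. Replacing agents by copies of others is a form of Zykov symmetrization [9]. Excluding a split by comparing its two parts follows the concentration-compactness method [10]. We also use the Horvitz–Thompson estimator [11] and the passage from expansion to concentration in [12]. The new step is to find a weight on the agents that controls both the gain from copying and the loss from deletion.

Section II describes the model. Section III proves connectivity and the upper bounds, and Section IV gives the lower bounds. The longer proofs are in the appendices.

Throughout, $\mathbb E$ denotes expectation, $\|\cdot\|$ the Euclidean norm, and $\log$ the natural logarithm. The number of elements of a set $A$ is $\#A$.

## II. Preliminaries

In this section, we specify the field, the network, and the cost function.

### A. Gaussian Processes

Let $z(\mathbf s,t)$, $\mathbf s\in\mathbb R^2$, be a zero-mean Gaussian process with variance at most one. Its covariance function is otherwise arbitrary. At a fixed time, the isotropic squared exponential covariance function is

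$$\mathcal K(\mathbf s,\mathbf s')=\exp\left(-\frac{\|\mathbf s-\mathbf s'\|^2}{2\sigma^2}\right).\tag{1}$$

### B. Mobile Sensor Networks

There are $N\ge2$ agents in a region $\mathcal Q\subset\mathbb R^2$, which sample at times $t_1<\dots<t_T$. A *plan* assigns to each agent $i$ a trajectory $\mathbf q_i$ from a common admissible set $\mathcal P\subset\mathcal Q^T$. This set may encode a speed limit. Several agents may use the same trajectory.

Fix a range $R>0$ and a *link function* $\Phi:[0,R)\to(0,\gamma]$. Whenever $d=\|\mathbf q_i(t_k)-\mathbf q_j(t_k)\|<R$, agent $i$ receives $z(\mathbf q_j(t_k),t_k)$ with additive zero-mean Gaussian noise of variance $1/\Phi(d)$. This includes $j=i$. The noises in the data of one agent are independent of each other and of $z$.

Two link functions appear in [7]. The *hard* one is $\Phi\equiv\gamma$. The *smooth* one has a parameter $0<d_0\le R$, equals $\gamma$ for $d\le R-d_0$, and is otherwise

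$$\Phi(d)=\gamma\exp\left(\frac{-h^2}{1-h^2}\right),\qquad h=\frac{d+d_0-R}{d_0}.\tag{2}$$

Let $\mathbf Z$ be a finite vector of weighted field values at target points. Each coordinate is to be predicted at a specified time $t_k$. Agent $i$ uses its conditional mean given the data received at the last $\eta$ sampling times up to $t_k$. Denoting the resulting vector by $\hat{\mathbf Z}_i$, we set

$$e_i=\mathbb E\|\mathbf Z-\hat{\mathbf Z}_i\|^2,\qquad H=\sum_ie_i.\tag{3}$$

A plan is *optimal* if it minimizes $H$ over $\mathcal P^N$.

For $T=1$, we take $\eta=1$ and $\mathcal P=\mathcal Q$. With equal target weights, $H/N$ is then the cost [7, eq. (15)] for the hard link function and [7, eq. (18)] for the smooth one, in the absence of retained data. Data shared by all agents can be absorbed into the covariance function by conditioning. For $T>1$, the model includes the time average of [7, eq. (15)], optimized over whole trajectories.

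The *communication graph* joins two agents if they are within range at some sampling time. We write $B_i$ for the set consisting of agent $i$ and its neighbors.

*Assumption 2.1:* Along some admissible trajectory, a lone agent has a nonzero predictor.

This assumption is in force throughout. It holds automatically for squared exponential covariance functions when $\mathbf Z\ne\mathbf 0$.

## III. Connectivity and Concentration of Optimal Plans

In this section, we compare an optimal plan with plans obtained by deleting agents in one part of the network and copying agents in another.

### A. Noise Weights

The predictor is linear, so $\hat{\mathbf Z}_i=\sum_{j\in B_i}\mathbf h_{ij}$, where $\mathbf h_{ij}$ is a linear function of the data received from agent $j$. Split $\mathbf h_{ij}$ into its signal and noise parts, and let $g_{ij}$ be the mean squared norm of the noise part. Define the *noise weights*

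$$D_i=\sum_{j\in B_i}g_{ij},\qquad D(A)=\sum_{i\in A}D_i .$$

Thus, $e_i$ is the sum of $D_i$ and a term that involves only the signal. Put $\Gamma=1+\gamma\eta$.

*Lemma 3.1:* We have

$$\mathbb E\|\mathbf h_{ij}\|^2\le\Gamma g_{ij},\qquad \mathbb E\|\mathbf Z\|^2\le e_i+N\Gamma D_i.\tag{4}$$

In an optimal plan, $D_{\rm tot}:=\sum_iD_i>0$.

*Proof:* A coordinate of $\mathbf h_{ij}$ combines at most $\eta$ measurements, with coefficients $c_k$, say. Its signal variance is at most $\eta\sum c_k^2$, and its noise variance is at least $\gamma^{-1}\sum c_k^2$. This gives the first inequality. The second follows from $\mathbb E\|\mathbf Z\|^2=e_i+\mathbb E\|\hat{\mathbf Z}_i\|^2$ and the Cauchy–Schwarz inequality. By Assumption 2.1, an optimal plan has $H<N\mathbb E\|\mathbf Z\|^2$, so some $D_i$ is positive. ∎

### B. Copying and Thinning

For a nonzero $\mathbf u\in[0,1]^N$, let $|\mathbf u|=\sum_iu_i$ and $\bar e(\mathbf u)=\sum_iu_ie_i/|\mathbf u|$. The next lemma shows that a copy costs less than its original, because it reduces the noise for others.

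*Lemma 3.2:* Let $A$ be a set of agents such that $u_j=1$ for all $i\in A$ and $j\in B_i$. Suppose that $n$ agents are deleted from a plan, none of which belongs to any $B_i$ with $u_i>0$. Then $n$ agents can be added to the reduced plan so that its cost rises by at most

$$n\left(\bar e(\mathbf u)-\frac{D(A)}{2|\mathbf u|}\right).$$

*Proof:* Let $\alpha=n/|\mathbf u|$ and $S_j=\alpha\sum_{i\le j}u_i$. Take $V$ uniform on $[0,1)$, and add

$$a_j=\lfloor S_j+V\rfloor-\lfloor S_{j-1}+V\rfloor$$

copies of agent $j$. Then $\sum_ja_j=n$, $\mathbb Ea_j=\alpha u_j$, and $a_j\in\{\lfloor\alpha u_j\rfloor,\lceil\alpha u_j\rceil\}$.

Adding agents increases no error, and agents with $u_i>0$ lost no data in the deletion. For $i\in A$, agent $i$ and its copies may replace $\mathbf h_{ij}$ by its average over agent $j$ and the copies of $j$. This preserves the signal part and divides $g_{ij}$ by $1+a_j$. The cost therefore rises by at most

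$$\sum_ia_ie_i-(1+\lfloor\alpha\rfloor)\sum_{i\in A}\sum_{j\in B_i}g_{ij}\frac{a_j}{1+a_j}.$$

When $u_j=1$, the quantity $(1+\lfloor\alpha\rfloor)\,\mathbb E[a_j/(1+a_j)]$ equals $\alpha/2$ if $\alpha<1$. Otherwise, it is at least $\lfloor\alpha\rfloor\ge\alpha/2$. Hence, the bound holds in expectation, and so for some $V$. ∎

A *level function* is an integer-valued function $f$ on the agents that changes by at most one along each edge. Let $\ell=\lceil\log_2N\rceil$. *Thinning above level $s$* retains the agents independently with probabilities

$$p_i=\begin{cases}1,&f(i)\le s\\2^{-(f(i)-s)},&s<f(i)\le s+\ell\\0,&f(i)>s+\ell.\end{cases}$$

Put $u_i^+=1-p_i$. Thinning below level $s$ and its deletion probabilities $u_i^-$ are defined by replacing $(f,s)$ with $(-f,-s)$.

*Lemma 3.3:* After thinning above level $s$, the expected cost is at most

$$H-\sum_iu_i^+e_i+2\Gamma D(\{s\le f\le s+\ell\}).$$

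*Proof:* Agents with $f(i)<s$ lose no data. Suppose that $s\le f(i)<s+\ell$, so that $p_j\ge p_i/2$ for all $j\in B_i$. Let $I_j$ be the indicator that agent $j$ is retained. Given that it is retained, agent $i$ may use the predictor $\mathbf h_{ii}+\sum_{j\ne i}(I_j/p_j)\mathbf h_{ij}$. By independence and (4), its expected squared error is

$$e_i+\sum_{j\in B_i\setminus\{i\}}\left(\frac1{p_j}-1\right)\mathbb E\|\mathbf h_{ij}\|^2\le e_i+\frac{2\Gamma D_i}{p_i}.$$

If $f(i)=s+\ell$, then $p_i\le1/N$, and by (4) the zero predictor satisfies the same upper bound. Multiplying by $p_i$ and summing gives the result. ∎

Combining the two operations eliminates the errors $e_i$.

*Proposition 3.4:* For an optimal plan, a level function $f$, and an integer $s$, let

$$b=D(\{|f-s|\le\ell+1\}),\qquad d_\pm=D(\{\pm(f-s)>\ell+1\}),$$

and $n_\pm=|\mathbf u^\pm|$. If $n_+$ and $n_-$ are positive, then

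$$\frac{4\Gamma b-d_+}{n_+}+\frac{4\Gamma b-d_-}{n_-}\ge0.\tag{5}$$

*Proof:* Thin above level $s$. Then restore the number of agents by Lemma 3.2, with $\mathbf u=\mathbf u^-$ and $A=\{f<s-\ell-1\}$. The lemma applies because deleted agents have $f\ge s+1$, whereas $u_i^->0$ implies $f(i)\le s-1$. On average, $n_+$ agents are deleted. The expected cost cannot be less than $H$, so

$$\bar e(\mathbf u^+)-\bar e(\mathbf u^-)\le\frac{2\Gamma b}{n_+}-\frac{d_-}{2n_-}.$$

Adding the inequality with the two sides of level $s$ interchanged gives (5). ∎

### C. Size of an Optimal Swarm

Inequality (5) says that a band of small noise weight cannot separate two sets of large noise weight. This leads to our main result. Define

$$\xi=5(1+\gamma\eta)\left(2\lceil\log_2N\rceil+3\right).$$

*Theorem 3.5:* Under Assumption 2.1, the communication graph of every optimal plan is connected. Moreover, for every level function $f$, there is an integer $f_0$ such that

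$$\#\{i:|f(i)-f_0|>r\}\le30N\exp(-r/\xi)\qquad\forall r\ge0.\tag{6}$$

*Proof:* See Appendix A. ∎

*Corollary 3.6:* Every optimal plan has hop diameter at most $2\xi\log(30N)$. If $T=1$, then for every $r\ge0$, some square of side $(2r+1)R$ contains all but at most $60N\exp(-r/\xi)$ agents.

*Proof:* Let $f$ be the hop distance from any one agent. The right side of (6) is less than one for $r>\xi\log(30N)$, which gives the first claim. For the second, apply (6) to $\lfloor s_x/R\rfloor$ and $\lfloor s_y/R\rfloor$, where $(s_x,s_y)$ is the position of the agent. ∎

Consequently, a large optimal swarm cannot cover a large region.

*Corollary 3.7:* Let $T=1$, and consider the covariance function (1). Suppose that there are $N$ equally weighted targets in $\mathcal Q$ at the sampling time, pairwise at least $a>0$ apart. Keep $a,\sigma,R,\gamma$ fixed. Suppose that a central station receives all measurements of an optimal plan, each with noise variance $1/\gamma$. Then its average prediction error variance is at least

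$$1-O(\log^4N/N).$$

Placing one agent on each target gives the station at most $1/(1+\gamma)$.

*Proof:* The covariance matrix of the measurements is at least $\gamma^{-1}\mathbf I$. At a target whose distance from every agent is at least $\log N$, the variance therefore falls by at most $\gamma N\exp(-\log^2N/\sigma^2)$. This is below $1/N$ for large $N$. By Corollary 3.6, the other targets lie in a disk of radius $O(\log^2N)$, so there are $O(\log^4N)$ of them. For the last claim, use only the measurement taken at each target. ∎

*Remark 3.8:* Global optimality and the absence of private data are both needed. Two agents that are more than $R$ apart, each at a strict local minimum of its own error, form a disconnected local minimizer. For private data, take two independent, time-invariant sites that are out of range, with a target at each. Let two agents each remember one measurement, from different sites. If each visits the site that it has not seen, the four variances sum to $4/(1+\gamma)$. If they stay together, the sum exceeds one. For $\gamma>3$, the optimum is therefore disconnected.

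## IV. Sharpness of the Diameter Bound

In this section, we take $T=1$ and show that both logarithms and the factor $\gamma$ in Corollary 3.6 are needed. We assume that $1\le\gamma\le N^{1/100}$ and that $N$ exceeds an absolute constant.

### A. Ring Networks

For a parameter $\kappa>0$ to be chosen later, put

$$\nu=N^{1/100},\qquad U=\lceil\nu^{10}\rceil,\qquad\epsilon=\nu^{-25},$$
$$L=\lfloor\kappa\log\nu\rfloor,\qquad c_r=\nu^2\exp(-r/\kappa).$$

Then $\nu\le c_r\le\nu^2$ for $0\le r\le L$. Our choices of $\kappa$ will give $3\le L\le\nu^2$. We will repeatedly use $\sum_{r\ge0}\exp(-r/\kappa)\le\kappa+1$.

A *ring* has $2L$ sites indexed modulo $2L$, each consisting of at most $U$ positions. Let $|j|$ be the cyclic distance from site $j$ to site $0$. An agent at site $j$ hears exactly the sites $j-1$, $j$, and $j+1$.

Site $i$ carries a standard normal variable $\theta_i$ and one target with value $\sqrt{\omega_i}\,\theta_i+\sqrt{1-\omega_i}\,\zeta_i$. Here $\omega_0=1$, and $\omega_i=1/(1+\epsilon)$ for $i\ne0$. Each $\zeta_i$ is standard normal and independent of $\theta_i$ and of all measurements. Variables belonging to different sites are independent.

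Let $n_j$ be the number of agents at site $j$. Let $\lambda_{ji}$ be the posterior variance of $\theta_i$ for an agent at site $j$, which equals one if site $i$ is not heard. For a fixed number of agents, $H$ is an increasing affine function of

$$G=\sum_jn_j\left(\lambda_{j,j-1}+\lambda_{jj}+\lambda_{j,j+1}+\epsilon\lambda_{j0}\right).\tag{7}$$

We use (7) to define $G$ for any number of agents.

*Lemma 4.1:* Suppose that $\lambda_{ji}\le\nu^2/\sqrt N$ for all heard sites whenever every position holds at least $\sqrt N$ agents. Then every optimal plan has the following properties.

1) There is a site $h$ with $|h|\le1$ and $\lambda_{h0}\le20\nu^{-48}$.
2) Adding at most $2LU$ agents cannot decrease $G$ by one or more.

*Proof:* Put $\lceil\sqrt N\rceil$ agents at every position and the remainder at site $0$. This gives $G\le4\nu^{52}+O(\nu^{37})$, so an optimal plan has $G\le5\nu^{52}$. Each agent with $|j|>1$ costs at least $\epsilon$, so there are at most $5\nu^{77}$ such agents. Hence, some site $h$ with $|h|\le1$ holds at least $N/4$ agents, and 1) follows.

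Suppose that adding $n\le2LU$ agents decreases $G$ by at least one. Some position holds at least $N/(4U)$ agents. Remove $n$ of them. This multiplies the noise variance of the average reading from that position by $1+O(LU^2/N)=1+O(\nu^{-78})$. By keeping the predictors fixed, we see that no $\lambda_{ji}$ grows by a larger factor. Thus, $G$ rises by $O(\nu^{-26})<1$, which contradicts optimality. ∎

### B. Lower Bounds

The slightly better target at site $0$ keeps almost all agents near that site. In both constructions below, the remaining agents must occupy the whole ring, because ending a chain of occupied sites costs more than continuing it.

*Theorem 4.2:* There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and $1\le\gamma\le N^{1/100}$, and use the smooth link function (2). Then there are a finite region $\mathcal Q$, a finite set of equally weighted targets, and a length scale $\sigma$ in (1) such that every optimal plan has hop diameter at least $c\log^2N$.

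*Proof:* See Appendix B. ∎

*Theorem 4.3:* There are absolute constants $c,N_0>0$ with the following property. Let $N\ge N_0$ and $400\le\gamma\le N^{1/100}$, and use the hard link function. Then there are a finite region $\mathcal Q$, a finite set of equally weighted targets, and a unit-variance covariance function such that every optimal plan has hop diameter at least $c\gamma\log^2N$.

*Proof:* See Appendix C. ∎

*Corollary 4.4:* For $T=1$ and large $N$, the largest hop diameter of an optimal plan, over all instances satisfying Assumption 2.1, is $\Theta(\gamma\log^2N)$ uniformly for $1\le\gamma\le N^{1/100}$. In this range, the order $\gamma\log N$ of $\xi$ in (6) is also best possible.

*Proof:* Combine Corollary 3.6 with Theorem 4.2 for $\gamma<400$ and with Theorem 4.3 otherwise. A smaller order of $\xi$ would give a smaller order of the diameter by the proof of Corollary 3.6. ∎

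*Remark 4.5:* The instances in this section depend on $N$, and we have not optimized the constants. The diameter bounds describe large networks. Connectivity holds for every $N$.

## V. Conclusion

For identical agents without private initial data, the average local prediction error variance forces every global minimizer to be connected, provided that some measurement is informative. The same mechanism confines the network to $O((1+\gamma\eta)\log^2N)$ hops. This order is sharp for one sampling time and $1\le\gamma\le N^{1/100}$. A large network that is meant to cover a large region should therefore not minimize this cost alone. It remains open to find the diameter for a stationary field with uniform targets in a convex region, and to describe the local minimizers reached by gradient descent.

## Appendix A
### Proof of Theorem 3.5

*Proof:* Suppose that the graph is disconnected. Let $f=0$ on one component and $f=2\ell+4$ elsewhere, and take $s=\ell+2$. Then $b=0$ and $n_\pm>0$, so (5) gives $d_+=d_-=0$. This contradicts $D_{\rm tot}>0$.

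Now let $f$ be any level function. Choose an integer $f_0$ such that $\{f>f_0\}$ and $\{f<f_0\}$ each have noise weight at most $D_{\rm tot}/2$. Put $W=2\ell+3$ and, for $k\ge0$,

$$\tau_k=D(\{f>f_0+kW\}).$$

The $k$th band is $\{f_0+kW<f\le f_0+(k+1)W\}$. Taking $s$ at its center, we have

$$b=\tau_k-\tau_{k+1},\qquad d_+=\tau_{k+1}\le D_{\rm tot}/2\le d_-.$$

If $d_+>0$, then $n_\pm>0$, and (5) gives $d_+\le4\Gamma b$. This inequality is trivial if $d_+=0$. Therefore,

$$\tau_k\le\rho^kD_{\rm tot}/2,\qquad\rho=\frac{4\Gamma}{1+4\Gamma}\le\exp\left(-\frac1{5\Gamma}\right).$$

Next, we pass from noise weights to numbers of agents. We claim that

$$\#\{f>f_0+(k+\lceil\Gamma\rceil)W\}\le8N\rho^k.\tag{8}$$

We may assume that the set is nonempty and that $8\rho^k\le1$. Among the bands $k,\dots,k+\lceil\Gamma\rceil-1$, one has $b\le\tau_k/\Gamma$. For this band,

$$4\Gamma b\le2\rho^kD_{\rm tot}\le D_{\rm tot}/4.$$

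By (5),

$$\frac{2\rho^kD_{\rm tot}}{n_+}\ge\frac{d_--4\Gamma b}{n_-}\ge\frac{D_{\rm tot}}{4N}.$$

Hence, $n_+\le8N\rho^k$. Every agent counted in (8) has $u_i^+=1$, which proves the claim.

The same argument applies to $-f$. With $k=\lfloor r/W\rfloor-\lceil\Gamma\rceil$, we obtain

$$\#\{|f-f_0|>r\}\le16N\exp\left(-\frac k{5\Gamma}\right),$$

which also holds trivially when $k<0$. Finally, $k\ge r/W-3\Gamma$, $\xi=5\Gamma W$, and $16\exp(3/5)<30$. This gives (6). ∎

## Appendix B
### Proof of Theorem 4.2

*Proof:* Take $\kappa+1=(\log U)/10$, so that $L=(1+o(1))\log^2\nu$.

*1) Construction.* Each site is a single position. Give the edge $\{j,j+1\}$ the index $r=\min(|j|,|j+1|)$. There are two edges of each index $0,\dots,L-1$. Choose the length $d$ of an edge of index $r$ so that $\Phi(d)=1/c_r$. Since $1/(\gamma c_r)\le1/\nu$, (2) shows that all lengths lie in $(0.9R,R)$ for large $N$.

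Place the sites on a circle whose radius makes the corresponding central angles sum to $2\pi$. Nonadjacent sites are then at least $1.8R\cos(\pi/(2L))>R$ apart. Place target $i$ at distance $\sigma\sqrt{\log(1/\omega_i)}$ from site $i$.

As $\sigma\to0$, the covariances converge to those of a ring in which $\theta_i$ is the field value at site $i$. There are finitely many plans, and the cost of each is continuous in the covariances. For small enough $\sigma$, every optimal plan is therefore optimal for this ring.

In the ring, $\lambda_{jj}=1/(1+\gamma n_j)$, and $\lambda_{ji}=c_r/(c_r+n_i)$ across an edge of index $r$. Thus, Lemma 4.1 applies, and

$$G=\sum_{\text{edges }\{i,j\}}\psi_{c_r}(n_i,n_j)+\sum_j\frac{n_j}{1+\gamma n_j}+\epsilon\sum_jn_j\lambda_{j0},\tag{9}$$

where

$$\psi_c(n,n')=\frac{cn}{c+n'}+\frac{cn'}{c+n}.$$

Since $\lambda_{h0}\ge1/(1+\gamma n_0)$, part 1) of Lemma 4.1 gives $n_0\ge U$ in every optimal plan.

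*2) An inequality for one edge.* Write $\tilde n=\max(n,U)$. Let $x(n)$ be the logarithm of the point of $[\sqrt U,U]$ nearest to $n$. For $c\le\sqrt U$, we claim that

$$\psi_c(n,n')-\psi_c(\tilde n,\tilde n')\ge\frac c4\left(x(n)-x(n')\right)^2-\frac{c^2}{c+n}-\frac{c^2}{c+n'}.\tag{10}$$

Assume that $n\ge n'$, and put $\Delta=\int_{n'}^n(c+t)^{-1}dt$. Then

$$\psi_c(n,n')=2c\cosh\Delta-\frac{c^2}{c+n}-\frac{c^2}{c+n'}.$$

Split $\Delta=\Delta_1+\Delta_2$ into the contributions from $t>U$ and $t\le U$. The same identity gives $\psi_c(\tilde n,\tilde n')\le2c\cosh\Delta_1$. Also,

$$2\cosh\Delta-2\cosh\Delta_1\ge\Delta_2^2.$$

Finally, $\Delta_2\ge(x(n)-x(n'))/2$, because $c+t\le2t$ for $t\ge\sqrt U$. This proves (10).

*3) Filling the ring.* Suppose that an optimal plan has a site with $n_j<\sqrt U$. Let $r_0\ge1$ be the least $|j|$ among such sites, and put $c_*=c_{r_0-1}$. Replace every $n_j$ by $\tilde n_j$, which adds at most $2LU$ agents. The last two sums in (9) rise by at most $2L+2LU\epsilon\le2L+1$.

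We now sum (10) over the edges. On an edge of index $r\le r_0-2$, both counts are at least $\sqrt U$, so the negative terms total at most $2\nu^4/\sqrt U\le1$. On any other edge, they total at most $2c_r$. Hence, all negative terms together are at most $2L+4(\kappa+1)c_*$.

Consider a path of $r_0$ edges from site $0$ to a site with $n_j<\sqrt U$. Along it, $x$ falls by $(\log U)/2$. Since $\sum_{r<r_0}1/c_r\le(\kappa+1)/c_*$, the Cauchy–Schwarz inequality shows that the positive terms total at least

$$\frac{c_*\log^2U}{16(\kappa+1)}=\frac{25}4(\kappa+1)c_*.$$

Thus, $G$ falls by at least $\frac94(\kappa+1)c_*-4L-1$. This exceeds one, since $c_*\ge\nu$ and $L=O(\log^2\nu)$, which contradicts Lemma 4.1. Every site is therefore occupied, and the hop diameter is $L$. ∎

## Appendix C
### Proof of Theorem 4.3

*Proof:* Take $\kappa=\lfloor\gamma\log\nu/40\rfloor$. Then $\kappa\ge7\log\nu$, $L\le\nu^2$, and $L$ is of order $\gamma\log^2N$. Write $c(j)=c_{|j|}$.

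*1) Construction.* Take a regular $2L$-gon of side $0.9R$. Site $j$ consists of $U$ distinct positions within $R/100$ of vertex $j$. On these positions, define

$$z(\mathbf s)=\theta_j/\sqrt{c(j)}+\chi_{\mathbf s}.$$

Here the zero-mean Gaussian vector $\chi$ is independent of $\theta_j$ and has covariance matrix

$$\beta_j\left(\mathbf I-\frac{\mathbf 1\mathbf 1^T}U\right),\qquad\beta_j=\frac{1-1/c(j)}{1-1/U}\in\left[\tfrac12,1\right].$$

Thus, $z$ has unit variance. Assign the target values of Section IV-A to further points of the plane, and independent standard normal values to all remaining points.

All agents that hear site $j$ have the same posterior variance $\lambda_j$ for $\theta_j$. Let $k_j$ be the number of occupied positions at that site. If $k_j\ge1$, the mean of $\chi$ over these positions has variance $\beta_j(1/k_j-1/U)$. If each of them holds at least $m$ agents, averaging gives

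$$\lambda_j\le c(j)\left(\frac1{k_j}-\frac1U+\frac1{\gamma mk_j}\right).\tag{11}$$

In particular, Lemma 4.1 applies.

For a lower bound, suppose that the occupied positions are observed without noise. Their mean is then sufficient for $\theta_j$, because the deviations from the mean are independent of the mean and $\theta_j$ jointly. Hence,

$$\lambda_j\ge\frac{c(j)}{c(j)+4k_j}\ge\frac{c(j)}{3U}\qquad\text{if }0\le k_j\le U/2.\tag{12}$$

Call site $j$ *rich* if $k_j>U/2$. By (12) and part 1) of Lemma 4.1, site $0$ is rich in every optimal plan.

*2) Cost of filling a gap.* Suppose that an optimal plan has an empty site. Label the ring $0,\dots,2L$, with the ends identified. Choose rich sites $a<a'$ such that the sites strictly between them are not rich and include an empty one. By reflection, assume that $c(a)\ge c(a')$. Then $|j|\ge|a|$ for $a\le j\le a'$, so

$$\sum_{j=a}^{a'}c(j)\le2(\kappa+1)c(a).$$

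Add one agent at each vacant position of the sites strictly between $a$ and $a'$. By (11), these sites now have $\lambda_j\le c(j)/(\gamma U)$, and the two ends have $\lambda_j\le4c(a)/U$. At most $U$ agents are added per site, and $2LU\epsilon\le1$. Their total contribution to $G$ is therefore at most

$$\frac{6(\kappa+1)c(a)}\gamma+8c(a)+1\le c(a)(0.15\log\nu+9)+1.\tag{13}$$

*3) Gain for the original agents.* Let $m_j=\max(k_j,\nu^2)$, where $k_j$ refers to the original plan. Let $j_0$ be the first site after $a$ with $k_{j_0}\le\nu^2$, so that $j_0<a'$.

For $a\le j<j_0$, at least $m_j$ original agents at site $j$ hear site $j+1$. Since $\gamma\ge6$, the new value of $\lambda_{j+1}$ is at most half of the lower bounds in (12). These agents thus gain at least

$$\frac{m_j\,c(j+1)}{2\left(c(j+1)+4k_{j+1}\right)}\ge\frac{c(j+1)}{10}\,\frac{m_j}{m_{j+1}}.$$

No other contribution of an original agent increases.

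Put $n=\min(j_0-a,\kappa)$. For $a\le j<a+n$, we have $c(j+1)\ge c(a)/3$. Using $y\ge1+\log y$, we obtain

$$\sum_{j=a}^{a+n-1}\frac{m_j}{m_{j+1}}\ge n+\log\frac{m_a}{m_{a+n}}\ge7\log\nu.$$

Indeed, if $n=j_0-a$, then $m_a/m_{a+n}\ge U/(2\nu^2)\ge\nu^7$. Otherwise, $n=\kappa\ge7\log\nu$ and $m_a>U/2\ge m_{a+n}$.

The total gain is therefore at least $\frac7{30}c(a)\log\nu$. By (13), $G$ falls by at least

$$c(a)(0.08\log\nu-9)-1,$$

which exceeds one for large $N$. This contradicts Lemma 4.1. Every site is therefore occupied, and the hop diameter is $L$. ∎
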